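# Componentwise a posteriori error estimates and near-best adaptive meshes for boundary control problems

Claude

*Autonomous unpublished manuscript*

**Abstract** — We study finite element approximations of Neumann boundary control problems for $-\Delta y+cy=f$ on Lipschitz polygons and polyhedra, with bilateral control bounds, control cost $\alpha>0$, and square integrable data. The errors in the state, the co-state, the control, and the co-control are bounded separately, from above and below, each by its own estimator and a computable coupling term. The constants are independent of $\alpha$, which enters explicitly through the coupling term. Neither regularity nor a fine mesh is required. With residual indicators the lower bounds contain the oscillation of the loads, whereas with indicators based on local problems no oscillation occurs.

For the latter indicators and the variational discretization with averaged output, we analyze an adaptive algorithm without coarsening. Suppose that it has added $N$ elements, that $0<\delta\leqslant1$, and that $\delta N$ exceeds a threshold depending on $\alpha$. Then each of the four errors is at most $1+\delta$ times its own best approximation error on bisection meshes with $\delta N/C$ added elements, plus a coupling term. Here $C$ is independent of $\alpha$, $\delta$, and the data. For the usual piecewise constant discretization this statement fails. For that scheme we prove instance optimality up to data oscillations, with constants depending on $\alpha$.

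**Keywords:** *a posteriori* error analysis, boundary control, control constraints, componentwise estimates, adaptive finite elements, instance optimality

## 1. INTRODUCTION

For elliptic boundary value problems, adaptive finite element methods are known to converge at optimal rates [3,4]. Recent work covers every bulk parameter [7] and maximum marking [20]. Instance optimality, that is, comparison with every mesh of proportional size, was obtained in [3] by means of coarsening. In [6] it was proved without coarsening for Poisson's equation in the plane, up to data oscillation and a constant factor in the error. Estimators built from local dual norms of the residual are studied in [5,18].

For control constrained boundary control, residual-type estimators go back to Liu and Yan [21] and to Hoppe, Iliash, Iyyunni, and Sweilam [14]. Theorems 5.1 and 6.1 of [14] bound the *sum* of the errors in the state, the co-state, the control, and the co-control from above and below. The upper bound has constants depending on $\alpha$ and contains the unweighted oscillations of the desired control and of the control bounds. Kohls, Rösch, and Siebert [17] reduced such estimates to estimates for two linear problems and an explicit control indicator. Gaspoz, Kreuzer, Veeser, and Wollner [8,9] tracked the dependence on $\alpha$ for a combined error and used compactness to counter it by refinement.

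Plain convergence of adaptive methods for control problems is proved in [16]. Gong and Yan [10] obtained optimal rates for the variational discretization [13] on sufficiently fine initial meshes and left discretized controls open; see [11] for the $L^2$-norm. Their Theorem 3.3 is the closest precursor of our componentwise estimates. It separates the errors in the state and the co-state on fine meshes, up to a factor that is not computed.

A bound for the sum says little about its smaller members, and in the experiments of [14] the four errors differ by more than two orders of magnitude. We improve the results of [14] in two ways.

* Each error is bounded from both sides by its own estimator and a computable coupling term, on every mesh and with constants independent of $\alpha$ (Theorems 5.1 and 6.1). This covers the discretization of [14] and the variational discretization.
* For the variational discretization, a single adaptive run approximates all four components within a factor $1+\delta$ of their individual best errors on proportionally smaller meshes, up to a coupling term (Theorem 7.1). This holds beyond a mesh cardinality that depends on $\alpha$ but not on the data. With local problems as indicators, the benchmark contains no oscillation. The scheme of [14] is treated in Theorem 7.2.

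The results concern mesh sizes and not computational cost. Discrete problems and integrals are assumed to be evaluated exactly.

Several tools are borrowed. The auxiliary problems come from [14,17,21], and the duality argument from [8–10,13]. The approximation factor of a mesh was computed from a matrix eigenvalue problem in [19,22]. Our marking rule carries weights from one step to the next. Rules with memory are known from tree approximation [2] and from scheduling [24], and we claim no originality for the counting argument behind ours. The contribution lies in the estimates that let one such rule serve the four components and the coupling factor at once.

Sections 2 and 3 introduce the problem and its discretizations, and Section 4 defines the estimators. Reliability and efficiency are proved in Sections 5 and 6. Section 7 contains the adaptive algorithm and its analysis. Section 8 gives explicit rates under a regularity assumption, and two analytical examples that show the limits of the results.

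## 2. THE BOUNDARY CONTROL PROBLEM

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polygon or polyhedron whose boundary $\Gamma$ is split into $\Gamma_1\neq\varnothing$ and $\Gamma_2$. Let $c\geqslant0$ be constant, with $c>0$ if $\Gamma_2=\varnothing$. On $V:=\{v\in H^1(\Omega)\mid v=0\text{ on }\Gamma_2\}$ we use
$$a(v,v'):=\int_\Omega(\nabla v\cdot\nabla v'+cvv')\,dx,\qquad \|v\|_a:=a(v,v)^{1/2}.$$
This norm is equivalent to the $H^1$-norm. Given $\alpha>0$, $f,y^d\in L^2(\Omega)$, and $u^d,\psi^{(1)},\psi^{(2)}\in L^2(\Gamma_1)$ with $\psi^{(1)}\leqslant\psi^{(2)}$, the problem is to
$$\text{minimize } J(y,u):=\tfrac12\|y-y^d\|_{0,\Omega}^2+\tfrac\alpha2\|u-u^d\|_{0,\Gamma_1}^2\tag{2.1}$$
over $y\in V$ and $u\in K:=\{v\in L^2(\Gamma_1)\mid\psi^{(1)}\leqslant v\leqslant\psi^{(2)}\}$, subject to $-\Delta y+cy=f$ in $\Omega$ and $\partial_\nu y=u$ on $\Gamma_1$.

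Set $H:=L^2(\Omega)\times L^2(\Gamma_1)$ and identify $v\in V$ with $(v,v|_{\Gamma_1})\in H$. The compact operator $S:H\to V$ is defined by $a(Sw,v)=(w,v)_H$ for $v\in V$. It satisfies
$$(S(\varphi,0),g)_{0,\Gamma_1}=(\varphi,S(0,g))_{0,\Omega}.\tag{2.2}$$
For $q\in L^2(\Gamma_1)$ let
$$\Lambda(q):=\min\{\psi^{(2)},\max\{\psi^{(1)},u^d+q/\alpha\}\},\qquad \Sigma(q):=q+\alpha(u^d-\Lambda(q)).$$
Problem (2.1) has a unique solution. Together with the co-state $p$ and the co-control $\sigma$, it is characterized by (cf. [14, Section 2])
$$y=Sw_y,\quad p=Sw_p,\quad u=\Lambda(p),\quad\sigma=\Sigma(p),\qquad w_y:=(f,u),\quad w_p:=(y^d-y,0).\tag{2.3}$$

We write $\beta:=\max\{1,\alpha^{-1/2}\}$. Pointwise, $\alpha\Lambda$ is nondecreasing with slope at most one. Hence, in $L^2(\Gamma_1)$,
$$\beta^{-2}\|\Lambda(q)-\Lambda(q')\|^2\leqslant(q-q',\Lambda(q)-\Lambda(q')),\qquad\|\Sigma(q)-\Sigma(q')\|\leqslant\|q-q'\|.\tag{2.4}$$

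## 3. FINITE ELEMENT APPROXIMATION

Let $\mathscr T_0$ be a conforming simplicial triangulation that resolves $\Gamma_1,\Gamma_2$ and satisfies the matching condition of [25, Section 4]. It may be arbitrarily coarse. Let $\mathbb T$ be the set of its conforming refinements by newest vertex bisection. We denote by $\mathscr B(\mathscr T)$ the set of all simplices that are bisected on the way from $\mathscr T_0$ to $\mathscr T$. Thus $\#\mathscr B(\mathscr T)=\#\mathscr T-\#\mathscr T_0$, and we set $\mathbb T_m:=\{\mathscr T\in\mathbb T\mid\#\mathscr B(\mathscr T)\leqslant m\}$.

We use three facts from [3,4,25].

* The meshes in $\mathbb T$ are uniformly shape regular.
* Any $\mathscr T,\mathscr T'\in\mathbb T$ have an overlay in $\mathbb T$, whose set of bisected simplices is $\mathscr B(\mathscr T)\cup\mathscr B(\mathscr T')$.
* If $\mathscr T_{j+1}$ is the coarsest conforming refinement of $\mathscr T_j$ in which the elements of $\mathscr M_j\subset\mathscr T_j$ are bisected, then
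$$\#\mathscr B(\mathscr T_\ell)\leqslant C_{\rm cl}\sum_{j<\ell}\#\mathscr M_j.\tag{3.1}$$

Fix a degree $k\geqslant1$. The setting of [14] is $d=2$, $k=1$. Constants $C$, and those hidden in $\lesssim$ and $\simeq$, depend only on $\mathscr T_0,\Gamma_1,c$, and $k$. Constants that also depend on $\alpha$ carry the subscript $\alpha$.

For $T\in\mathscr T_h\in\mathbb T$, let $h_T:=|T|^{1/d}$, let $\omega_T$ be the union of the elements that meet $T$, and let $\Gamma_T$ be the union of the faces of $T$ in $\Gamma_1$. Let $V_h\subset V$ consist of the continuous piecewise polynomials of degree at most $k$, and let $P_h$ be the $a$-orthogonal projection onto $V_h$. Then (2.2) also holds for $P_hS$.

The space of facewise constant functions on $\Gamma_1$ is $W_h$, with $L^2$-projection $M_h$. The trace and Poincaré inequalities give
$$\|v-M_hv\|_{0,\Gamma_T}\lesssim h_T^{1/2}\|\nabla v\|_{0,T}.\tag{3.2}$$
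Quantities on a mesh $\mathscr T$ or $\mathscr T_\ell$ carry the index $\mathscr T$ or $\ell$ in place of $h$.

The approximation factor of the mesh is
$$\kappa_h:=\sup_{0\ne w\in H}\frac{\|(I-P_h)Sw\|_a}{\|w\|_H}=\sup_{0\neq e\in V,\ P_he=0}\frac{\|e\|_H}{\|e\|_a}.\tag{3.3}$$
The two suprema agree because $a(Sw,e)=(w,e)_H$. We have $\kappa_h\lesssim1$, and $\kappa_h$ does not increase under refinement. Since $S$ is compact, $\kappa_h\to0$ under uniform refinement.

Both discretizations below have the form
$$y_h=P_hS\hat w_y,\quad p_h=P_hS\hat w_p,\qquad\hat w_y:=(f,\tilde u_h),\quad\hat w_p:=(y^d-y_h,0),\tag{3.4}$$
and produce $z_h=(y_h,p_h,u_h,\sigma_h)\in V_h^2\times W_h^2$. We put $\hat u_h:=\Lambda(p_h)$ and $\hat\sigma_h:=\Sigma(p_h)$.

**Scheme (P).** This is the scheme of [14], with mean values as discrete bounds:
$$\tilde u_h=u_h=\min\{M_h\psi^{(2)},\max\{M_h\psi^{(1)},M_h(u^d+p_h/\alpha)\}\},\qquad\sigma_h=M_h(p_h+\alpha u^d)-\alpha u_h.$$

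**Scheme (V).** This is the variational discretization [13], followed by averaging:
$$\tilde u_h=\hat u_h,\qquad u_h=M_h\hat u_h,\qquad\sigma_h=M_h\hat\sigma_h.$$

In each case the equations for $y_h,p_h,\tilde u_h$ are the optimality system of a strictly convex problem, so they are uniquely solvable. With $z=(y,p,u,\sigma)$, the sum of the errors is
$$|||z-z_h|||:=\|y-y_h\|_a+\|p-p_h\|_a+\|u-u_h\|_{0,\Gamma_1}+\|\sigma-\sigma_h\|_{0,\Gamma_1}.$$

## 4. THE *A POSTERIORI* ERROR ESTIMATORS

Let $w=(\varphi,g)\in H$, $v_h:=P_hSw$, and $e:=Sw-v_h$. The *residual indicators* and their oscillations are
$$\eta^r_h(w;T)^2:=h_T^2\|\varphi+\Delta v_h-cv_h\|_{0,T}^2+h_T\|[\partial_\nu v_h]\|_{0,\partial T\cap\Omega}^2+h_T\|g-\partial_\nu v_h\|_{0,\Gamma_T}^2,$$
$$osc_h(w;T)^2:=h_T^2\|\varphi-\pi_h\varphi\|_{0,T}^2+h_T\|g-\pi_hg\|_{0,\Gamma_T}^2.$$
Here $\pi_h$ is the $L^2$-projection onto polynomials of degree at most $k$ on each element and on each face in $\Gamma_1$.

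The *patch indicators* are
$$\eta^\omega_h(w;T):=\sup\{(w,v)_H-a(v_h,v)\mid v\in V,\ v=0\text{ outside }\omega_T,\ \|v\|_a\leqslant1\},$$
and for them we set $osc_h:=0$. They require the solution of a local problem. Values that are correct up to a fixed factor suffice, and the constants then depend on that factor.

We write $\eta_h$ for either type. For a family of indicators and a set $\mathscr R\subset\mathscr T_h$, the argument $\mathscr R$ denotes the root of the sum of squares over $\mathscr R$. It is omitted if $\mathscr R=\mathscr T_h$. Finally, let
$$G_h(w):=\big(\|(I-P_h)Sw\|_a^2+osc_h(w)^2\big)^{1/2}.$$
This is a seminorm on $H$ that does not increase under refinement.

**Lemma 4.1.** *For $w\in H$ and $v\in V$,*
$$G_h(w)\lesssim\kappa_h\|w\|_H,\qquad\|v-M_hv\|_{0,\Gamma_1}\lesssim\kappa_h\|v\|_a.\tag{4.1}$$

**Proof.** By (3.2) and (3.3), it suffices to show that $h_T\lesssim\kappa_h$ for all $T$, and that $h_T^{1/2}\lesssim\kappa_h$ if $T$ has a face $E\subset\Gamma_1$.

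On the reference simplex, fix a nonzero polynomial that vanishes on the boundary and is $L^2$-orthogonal to the polynomials of degree at most $k$. Fix a second one that vanishes on all faces but one, is nonzero on that face, and has this orthogonality both on the face and on the simplex. Both are obtained from bubble functions by counting dimensions.

Map them affinely to $T$, with the distinguished face mapped to $E$, and extend by zero. This gives $b,b'\in V$, and integration by parts shows $P_hb=P_hb'=0$. By scaling, $\|b\|_H\gtrsim h_T\|b\|_a$ and $\|b'\|_H\gtrsim h_T^{1/2}\|b'\|_a$. Now apply (3.3). □

The next lemma collects standard estimates in the form needed later (cf. [4,5,26]).

**Lemma 4.2.** *Let $\mathscr T_h,\mathscr T\in\mathbb T$ and $\mathscr R:=\mathscr T_h\cap\mathscr B(\mathscr T)$. For both types of indicators and all $w\in H$,*
$$\eta_h(w)\simeq G_h(w),\qquad G_h(w)^2\leqslant G_{\mathscr T}(w)^2+C\eta_h(w;\mathscr R)^2.\tag{4.2}$$

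**Proof.** For the residual indicators, $\eta_h(w)\lesssim G_h(w)$ is the usual lower bound [26, Chapter 1]. A patch indicator is at most the energy norm of $e$ on $\omega_T$, and the patches have bounded overlap.

Let $\mathscr T_*$ be the overlay of $\mathscr T_h$ and $\mathscr T$, so that $\mathscr T_h\setminus\mathscr R\subset\mathscr T_*$, and let $e_*:=P_*e$. Choose a Scott–Zhang operator $I_h:V\to V_h$ [23] as follows. Nodes in $\overline\Gamma_2$ use a face in $\Gamma_2$. Any other node that belongs to an element outside $\mathscr R$ uses a face of such an element, or the element itself. Then $\chi:=e_*-I_he_*$ vanishes on the elements outside $\mathscr R$, and
$$\|\chi\|_a^2+\sum_Th_T^{-2}\|\chi\|_{0,T}^2\lesssim\|e_*\|_a^2,\qquad\|e_*\|_a^2=a(e,\chi).$$

For the residual indicators, elementwise integration by parts and the trace inequality give $a(e,\chi)\lesssim\eta_h(w;\mathscr R)\|e_*\|_a$. For the patch indicators, write $\chi=\sum_x\lambda_x\chi$ with the hat functions $\lambda_x$ of all vertices. A term is nonzero only if $x$ is a vertex of some $T\in\mathscr R$, and it is then supported in $\omega_T$. Since $\sum_x\|\lambda_x\chi\|_a^2\lesssim\|e_*\|_a^2$, the same bound follows. Hence
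$$\|e\|_a^2=\|(I-P_*)Sw\|_a^2+\|e_*\|_a^2\leqslant\|(I-P_{\mathscr T})Sw\|_a^2+C\eta_h(w;\mathscr R)^2.$$

Moreover, $osc_h(w;T)\leqslant\eta_h(w;T)$, so $osc_h(w)^2\leqslant osc_*(w)^2+\eta_h(w;\mathscr R)^2$. This proves the second assertion. The same argument with $e$ in place of $e_*$ and $\mathscr T_h$ in place of $\mathscr R$ gives $G_h(w)\lesssim\eta_h(w)$. □

By (3.3), (4.1), and (4.2),
$$\hat\kappa_h:=\max_{\|w\|_H=1}\eta_h^r(w)\simeq\kappa_h.\tag{4.3}$$
This number is computable. Indeed, $P_hS(w-\pi_hw)=0$ implies $\eta_h^r(w)^2=\eta^r_h(\pi_hw)^2+osc_h(w)^2$. So $\hat\kappa_h^2$ is the largest of three numbers: $\max_Th_T^2$, $\max_{\Gamma_T\neq\varnothing}h_T$, and the top eigenvalue of the quadratic form $\eta_h^r(\cdot)^2$ on the finite dimensional space $\pi_hH$. In the first two cases a maximizer is supported on a single element or face.

The estimators for the four components are given by
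$$\eta_y(T):=\eta_h(\hat w_y;T),\qquad\eta_p(T):=\eta_h(\hat w_p;T),$$
$$\eta_u(T):=\|\hat u_h-u_h\|_{0,\Gamma_T},\qquad\eta_\sigma(T):=\|\hat\sigma_h-\sigma_h\|_{0,\Gamma_T}.$$
The coupling term is
$$\rho_h:=\hat\kappa_h(\eta_y+\beta\eta_p)+\xi_h,\tag{4.4}$$
where $\xi_h:=0$ for (V), and for (P)
$$\xi_h:=\|u_h-M_h\hat u_h\|_{0,\Gamma_1}+\Big(\sum_Th_T\|\hat u_h-M_h\hat u_h\|_{0,\Gamma_T}^2\Big)^{1/2}.$$
For (V), the coupling term is of higher order than $\eta_y+\beta\eta_p$ as the mesh size tends to zero. For (P) we have $\xi_h\lesssim\eta_u$, and $\xi_h$ need not be of higher order.

## 5. RELIABILITY OF THE ERROR ESTIMATORS

We compare the errors with the Galerkin errors $e_y:=S\hat w_y-y_h$ and $e_p:=S\hat w_p-p_h$ of two linear problems.

**Lemma 5.1.** *For both schemes and every $\mathscr T_h\in\mathbb T$,*
$$\|u-\hat u_h\|_{0,\Gamma_1}+\|y-y_h-e_y\|_a\lesssim\beta\rho_h,\tag{5.1a}$$
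$$\|y-y_h\|_{0,\Omega}+\|\sigma-\hat\sigma_h\|_{0,\Gamma_1}+\|p-p_h-e_p\|_a\lesssim\rho_h.\tag{5.1b}$$

**Proof.** Let $v:=S(0,\tilde u_h-\hat u_h)$. Splitting $\tilde u_h-\hat u_h$ into its facewise mean and the remainder, and using (3.2), we get $\|v\|_a\lesssim\xi_h$. By (2.3) and (3.4),
$$y-y_h=e_y+S(0,u-\hat u_h)-v,\qquad p-p_h=e_p+S(y_h-y,0).\tag{5.2}$$
Together with (2.4) and (2.2), this gives
$$\begin{aligned}\beta^{-2}\|u-\hat u_h\|_{0,\Gamma_1}^2&\leqslant(e_p,u-\hat u_h)_{0,\Gamma_1}+(y_h-y,S(0,u-\hat u_h))_{0,\Omega}\\&=(e_p,u-\hat u_h)_{0,\Gamma_1}-\|y-y_h\|_{0,\Omega}^2+(y-y_h,e_y-v)_{0,\Omega}.\end{aligned}$$
Since $P_he_y=P_he_p=0$, the Cauchy–Schwarz inequality, (3.3), (4.2), and (4.3) yield
$$\big(\beta^{-2}\|u-\hat u_h\|_{0,\Gamma_1}^2+\|y-y_h\|_{0,\Omega}^2\big)^{1/2}\leqslant\kappa_h(\|e_y\|_a+\beta\|e_p\|_a)+\|v\|_{0,\Omega}\lesssim\rho_h.$$
Inserting this into (5.2) bounds the two terms in the energy norm. Finally, by (2.4) and (3.3),
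$$\|\sigma-\hat\sigma_h\|_{0,\Gamma_1}\leqslant\|p-p_h\|_{0,\Gamma_1}\leqslant\kappa_h\|e_p\|_a+C\|p-p_h-e_p\|_a\lesssim\rho_h.\qquad\square$$

Lemma 5.1, the bounds $\|e_y\|_a\lesssim\eta_y$ and $\|e_p\|_a\lesssim\eta_p$ from (4.2), and the triangle inequality prove the following result.

**Theorem 5.1.** *For both schemes, both types of indicators, every $\alpha>0$, and every $\mathscr T_h\in\mathbb T$,*
$$\|y-y_h\|_a\lesssim\eta_y+\beta\rho_h,\qquad\|p-p_h\|_a\lesssim\eta_p+\rho_h,$$
$$\|u-u_h\|_{0,\Gamma_1}\leqslant\eta_u+C\beta\rho_h,\qquad\|\sigma-\sigma_h\|_{0,\Gamma_1}\leqslant\eta_\sigma+C\rho_h.$$
*In particular, $|||z-z_h|||\lesssim\beta^2(\eta_y+\eta_p+\eta_u+\eta_\sigma)$.*

The map $(s_1,s_2,s_3)\mapsto\min\{s_3,\max\{s_2,s_1\}\}$ is Lipschitz. For (P) we therefore have
$$\eta_u+\eta_\sigma\leqslant C_\alpha\sum_{q\in\{p_h,\,u^d,\,\psi^{(1)},\,\psi^{(2)}\}}\|q-M_hq\|_{0,\Gamma_1}.\tag{5.3}$$
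So Theorem 5.1 contains the reliability estimate of [14] for this scheme.

## 6. EFFICIENCY OF THE ERROR ESTIMATORS

Lemma 5.1 estimates differences, so it also provides the lower bounds.

**Theorem 6.1.** *Under the assumptions of Theorem 5.1,*
$$\eta_y\lesssim\|y-y_h\|_a+osc_h(\hat w_y)+\beta\rho_h,\qquad\eta_p\lesssim\|p-p_h\|_a+osc_h(\hat w_p)+\rho_h,$$
$$\eta_u\leqslant\|u-u_h\|_{0,\Gamma_1}+C\beta\rho_h,\qquad\eta_\sigma\leqslant\|\sigma-\sigma_h\|_{0,\Gamma_1}+C\rho_h.$$
*Moreover,*
$$\eta_y+\eta_p+\eta_u+\eta_\sigma\lesssim\beta^2|||z-z_h|||+osc_h(\hat w_y)+osc_h(\hat w_p).\tag{6.1}$$

**Proof.** By (4.2), $\eta_y\lesssim\|e_y\|_a+osc_h(\hat w_y)$, and likewise for $\eta_p$. The first four estimates now follow from (5.1) and the triangle inequality.

For (6.1), note that (2.4) gives $\|u-\hat u_h\|_{0,\Gamma_1}\lesssim\beta^2\|p-p_h\|_a$ and $\|\sigma-\hat\sigma_h\|_{0,\Gamma_1}\lesssim\|p-p_h\|_a$. This bounds $\eta_u$ and $\eta_\sigma$. By (5.2),
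$$\|e_y\|_a\lesssim\|y-y_h\|_a+\|u-\tilde u_h\|_{0,\Gamma_1},\qquad\|e_p\|_a\lesssim\|p-p_h\|_a+\|y-y_h\|_{0,\Omega},$$
and $\tilde u_h$ is either $u_h$ or $\hat u_h$. □

For the patch indicators the oscillation terms vanish. For (P) with residual indicators they involve only $f$ and $y^d$.

## 7. THE ADAPTIVE ALGORITHM AND ITS OPTIMALITY

Every element has an account, which is zero when the element is created and is kept until the element is bisected.

**Algorithm.** For $\ell=0,1,2,\dots$:

**Step 1. Estimation.** Compute $z_\ell$ on $\mathscr T_\ell$ and the indicators $\eta_y(T)$, $\eta_p(T)$. Find $w^*_\ell\in H$ with $\|w^*_\ell\|_H=1$ and $\eta^r_\ell(w_\ell^*)\geqslant\hat\kappa_\ell/2$, and compute the indicators $\eta_\ell^r(w^*_\ell;T)$. Compute also the indicators $\|q-M_\ell q\|_{0,\Gamma_T}$ for $q\in Q_\ell$, where
$$Q_\ell:=\{\hat u_\ell,\hat\sigma_\ell\}\ \text{ for (V)},\qquad Q_\ell:=\{p_\ell,u^d,\psi^{(1)},\psi^{(2)}\}\ \text{ for (P)}.$$
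This gives at most seven families of indicators $\eta_i(T)$.

**Step 2. Marking.** Omitting the families with $\eta_i=0$, set
$$\zeta_\ell(T):=\sum_i\frac{\eta_i(T)^2}{\eta_i^2},\qquad\tau_\ell:=\Big(\max_{T\in\mathscr T_\ell}\zeta_\ell(T)\Big)^{-1}.$$
Add $\tau_\ell\zeta_\ell(T)$ to the account of each $T\in\mathscr T_\ell$. Let $\mathscr M_\ell$ be the set of elements whose account is now at least one.

**Step 3. Refinement.** Bisect the elements of $\mathscr M_\ell$ and restore conformity to obtain $\mathscr T_{\ell+1}$.

Since $\hat\kappa_\ell>0$, the number $\tau_\ell$ is well defined, and every step marks at least one element. The marking rule has no bulk parameter and assigns no weights to the components.

**Lemma 7.1.** *There is a constant $C_0$ with the following property. If $\mathscr T\in\mathbb T$, $0<\delta\leqslant1$, and $\#\mathscr B(\mathscr T_\ell)>C_0\,\#\mathscr B(\mathscr T)/\delta$, then there is a level $j<\ell$ at which*
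$$G_j(\hat w)\leqslant(1+\delta)G_{\mathscr T}(\hat w)\quad\text{for both loads }\hat w=\hat w_y,\hat w_p\text{ of level }j,\tag{7.1a}$$
$$\|q-M_jq\|_{0,\Gamma_1}\leqslant(1+\delta)\|q-M_{\mathscr T}q\|_{0,\Gamma_1}\quad\text{for all }q\in Q_j,\tag{7.1b}$$
$$\kappa_j\lesssim\kappa_{\mathscr T}.\tag{7.1c}$$

**Proof.** Let $\theta:=\theta_0\delta$, with $\theta_0\leqslant1/2$ to be fixed below. Put $\mathscr R_j:=\mathscr T_j\cap\mathscr B(\mathscr T)$ and $t:=\sum_{j<\ell}\tau_j$.

The total amount paid into the accounts before level $\ell$ is at most $7t$. Every marked simplex has received at least one unit and is marked only once. So (3.1) gives $\#\mathscr B(\mathscr T_\ell)\leqslant7C_{\rm cl}t$.

Each payment is at most one and is made to an account that holds less than one. Thus no simplex ever receives more than two units. If $\sum_{T\in\mathscr R_j}\zeta_j(T)>\theta$ held for all $j<\ell$, then the simplices in $\mathscr B(\mathscr T)$ would have received at least $\theta t$, and hence $\theta t\leqslant2\#\mathscr B(\mathscr T)$. With $C_0:=14C_{\rm cl}/\theta_0$ this contradicts the hypothesis. Consequently, there is a level $j<\ell$ at which all families satisfy
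$$\eta_i(\mathscr R_j)^2\leqslant\theta\eta_i^2.\tag{7.2}$$

Let $w$ be one of $\hat w_y,\hat w_p,w_j^*$, with the corresponding type of indicator. Then (4.2) and (7.2) give $G_j(w)^2\leqslant G_{\mathscr T}(w)^2+C\theta G_j(w)^2$. Choose $\theta_0$ with $C\theta_0\leqslant1/2$. Since $(1-x)^{-1/2}\leqslant1+x$ for $0\leqslant x\leqslant1/2$, we obtain $G_j(w)\leqslant(1+\delta)G_{\mathscr T}(w)$. This proves (7.1a). By (4.1)–(4.3) it also gives
$$\kappa_j\lesssim\eta^r_j(w_j^*)\lesssim G_{\mathscr T}(w_j^*)\lesssim\kappa_{\mathscr T}.$$

The elements of $\mathscr T_j\setminus\mathscr R_j$ belong to the overlay of $\mathscr T_j$ and $\mathscr T$. Therefore (7.2) implies $(1-\theta)\|q-M_jq\|_{0,\Gamma_1}^2\leqslant\|q-M_{\mathscr T}q\|_{0,\Gamma_1}^2$, which yields (7.1b). □

The level $j$ is not known to the algorithm, and the loads change from level to level. The next lemma lets us pass to quantities that depend only on the mesh and the exact solution. We write $D_h:=G_h(w_y)+\beta G_h(w_p)$.

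**Lemma 7.2.** *For scheme (V) and every $\mathscr T_h\in\mathbb T$,*
$$\|u-\hat u_h\|_{0,\Gamma_1}+\|P_hy-y_h\|_a\lesssim\beta\kappa_hD_h,\tag{7.3a}$$
$$\|y-y_h\|_{0,\Omega}+\|\sigma-\hat\sigma_h\|_{0,\Gamma_1}+\|P_hp-p_h\|_a\lesssim\kappa_hD_h.\tag{7.3b}$$

**Proof.** We have $P_hy-y_h=P_hS(0,u-\hat u_h)$ and $P_hp-p_h=P_hS(y_h-y,0)$. By (2.4), and (2.2) for $P_hS$,
$$\begin{aligned}\beta^{-2}\|u-\hat u_h\|^2_{0,\Gamma_1}&\leqslant(p-P_hp,u-\hat u_h)_{0,\Gamma_1}+(y_h-y,P_hy-y_h)_{0,\Omega}\\&=(p-P_hp,u-\hat u_h)_{0,\Gamma_1}-\|y-y_h\|_{0,\Omega}^2+(y-y_h,y-P_hy)_{0,\Omega}.\end{aligned}$$
The Cauchy–Schwarz inequality and (3.3) give
$$\big(\beta^{-2}\|u-\hat u_h\|_{0,\Gamma_1}^2+\|y-y_h\|_{0,\Omega}^2\big)^{1/2}\leqslant\kappa_hD_h.$$
The two identities at the start of the proof now bound the terms in the energy norm. Finally,
$$\|\sigma-\hat\sigma_h\|_{0,\Gamma_1}\leqslant\|p-p_h\|_{0,\Gamma_1}\leqslant\kappa_hG_h(w_p)+C\|P_hp-p_h\|_a.\qquad\square$$

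We define the benchmarks
$$b_m(y):=\min_{\mathscr T\in\mathbb T_m}G_{\mathscr T}(w_y),\qquad b_m(p):=\min_{\mathscr T\in\mathbb T_m}G_{\mathscr T}(w_p),$$
$$b_m(q):=\min_{\mathscr T\in\mathbb T_m}\|q-M_{\mathscr T}q\|_{0,\Gamma_1}\quad(q=u,\sigma),$$
$$\kappa_m^*:=\min_{\mathscr T\in\mathbb T_m}\kappa_{\mathscr T},\qquad D_m^*:=b_m(y)+\beta b_m(p).$$
Each minimum may be attained on a different mesh. For the patch indicators, all four numbers $b_m$ are plain best approximation errors. The sequence $\kappa^*_m$ is independent of $\alpha$ and of the data, and it decreases to zero.

**Theorem 7.1.** *There are constants $C\geqslant1$ and $0<\gamma\leqslant1$, depending only on $\mathscr T_0,\Gamma_1,c,k$, such that the following holds for scheme (V). Let $0<\delta\leqslant1$, and let $m\geqslant1$ satisfy $\beta(\kappa_m^*)^2\leqslant\gamma$. Whenever $\#\mathscr T_\ell-\#\mathscr T_0\geqslant Cm/\delta$,*
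$$\|y-y_\ell\|_a\leqslant(1+\delta)\,b_m(y)+C\beta\kappa_m^*D_m^*,\tag{7.4a}$$
$$\|p-p_\ell\|_a\leqslant(1+\delta)\,b_m(p)+C\kappa_m^*D_m^*,\tag{7.4b}$$
$$\|u-u_\ell\|_{0,\Gamma_1}\leqslant(1+\delta)\,b_m(u)+C\beta\kappa_m^*D_m^*,\tag{7.4c}$$
$$\|\sigma-\sigma_\ell\|_{0,\Gamma_1}\leqslant(1+\delta)\,b_m(\sigma)+C\kappa_m^*D_m^*.\tag{7.4d}$$
*If in addition $\beta^2\kappa_m^*\leqslant\gamma\delta$, then*
$$|||z-z_\ell|||\leqslant(1+2\delta)\big(b_m(y)+b_m(p)+b_m(u)+b_m(\sigma)\big).\tag{7.5}$$

**Proof.** Let $\mathscr T$ be the overlay of five meshes that attain $b_m(y)$, $b_m(p)$, $b_m(u)$, $b_m(\sigma)$, and $\kappa_m^*$. Then $\#\mathscr B(\mathscr T)\leqslant5m$. For $C>5C_0$, Lemma 7.1 provides a level $j<\ell$ with (7.1). In particular, $\kappa_j\lesssim\kappa_{\mathscr T}\leqslant\kappa_m^*$.

At this level, $\hat w_y-w_y=(0,\hat u_j-u)$ and $\hat w_p-w_p=(y-y_j,0)$. We use the triangle inequality for the seminorms $G_j$ and $G_{\mathscr T}$, together with (4.1), (7.1a), and (7.3), and find
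$$G_j(w_y)\leqslant(1+\delta)b_m(y)+C\beta(\kappa_m^*)^2D_j,\qquad G_j(w_p)\leqslant(1+\delta)b_m(p)+C(\kappa_m^*)^2D_j.\tag{7.6}$$
In the same way, (7.1b) and (7.3) give
$$\begin{aligned}\|u-M_ju\|_{0,\Gamma_1}&\leqslant(1+\delta)b_m(u)+C\beta\kappa_m^*D_j,\\\|\sigma-M_j\sigma\|_{0,\Gamma_1}&\leqslant(1+\delta)b_m(\sigma)+C\kappa_m^*D_j.\end{aligned}\tag{7.7}$$
By (7.6), $D_j\leqslant2D_m^*+C_1\beta(\kappa_m^*)^2D_j$ for some constant $C_1$. For $\gamma\leqslant1/(2C_1)$ we conclude that $D_j\leqslant4D_m^*$.

The left-hand sides of (7.6) and (7.7) do not increase under refinement, so the same bounds hold at level $\ell$. For the same reason, $\kappa_\ell D_\ell\leqslant\kappa_jD_j\lesssim\kappa_m^*D_m^*$. Next,
$$\|y-y_\ell\|_a\leqslant G_\ell(w_y)+\|P_\ell y-y_\ell\|_a,\qquad\|u-u_\ell\|_{0,\Gamma_1}\leqslant\|u-M_\ell u\|_{0,\Gamma_1}+\|u-\hat u_\ell\|_{0,\Gamma_1},$$
and analogous inequalities hold for $p$ and $\sigma$. Lemma 7.2 at level $\ell$ and $\kappa^*_m\lesssim1$ now give (7.4).

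The four coupling terms in (7.4) add up to at most $4C\beta^2\kappa_m^*(b_m(y)+b_m(p))$. Choosing also $\gamma\leqslant1/(4C)$ proves (7.5). □

With the patch indicators, (7.5) compares the computed solution with every element of $V_{\mathscr T}^2\times W_{\mathscr T}^2$ on every $\mathscr T\in\mathbb T_m$. Apart from the two thresholds for $m$, it involves neither $\alpha$ nor any data oscillation.

For scheme (P), the data oscillations enter the benchmark. Let
$$F(\mathscr T):=G_{\mathscr T}(w_y)+G_{\mathscr T}(w_p)+\sum_{q\in\{p,\,u^d,\,\psi^{(1)},\,\psi^{(2)}\}}\|q-M_{\mathscr T}q\|_{0,\Gamma_1}.$$
Since $p=\sigma+\alpha(u-u^d)$ on $\Gamma_1$, the term with $q=p$ is controlled by the best approximation errors of $u$, $\sigma$, and $u^d$ on $\mathscr T$.

**Theorem 7.2.** *For scheme (P) there are $C_\alpha$ and $m_\alpha\geqslant1$, independent of the data, such that for all $m\geqslant0$*
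$$\#\mathscr T_\ell-\#\mathscr T_0\geqslant C(m+m_\alpha)\quad\Longrightarrow\quad|||z-z_\ell|||\leqslant C_\alpha\min_{\mathscr T\in\mathbb T_m}F(\mathscr T).$$

**Proof.** Write $\varepsilon_h:=|||z-z_h|||$. Then
$$\|\hat w_y-w_y\|_H+\|\hat w_p-w_p\|_H+\|p-p_h\|_a\lesssim\varepsilon_h.\tag{7.8}$$
Theorem 5.1, (5.3), (4.1), and (4.2) give $\varepsilon_h\leqslant C_\alpha(F(\mathscr T_h)+\kappa_h\varepsilon_h)$. Hence
$$\varepsilon_h\leqslant2C_\alpha F(\mathscr T_h)\qquad\text{if }\kappa_h\leqslant1/(2C_\alpha).\tag{7.9}$$

Let $\mathscr T$ be the overlay of a minimizer of $F$ in $\mathbb T_m$ and a mesh that attains $\kappa^*_{m_\alpha}$. Lemma 7.1 with $\delta=1$, (4.1), and (7.8) yield a level $j<\ell$ with
$$\kappa_j\lesssim\kappa^*_{m_\alpha},\qquad F(\mathscr T_j)\leqslant2F(\mathscr T)+C\kappa_{m_\alpha}^*\varepsilon_j.$$
Choose $m_\alpha$ so large that (7.9) applies at level $j$ and the last term is at most $F(\mathscr T_j)/2$. Then $F(\mathscr T_\ell)\leqslant F(\mathscr T_j)\leqslant4F(\mathscr T)$. Since $\kappa_\ell\leqslant\kappa_j$, the assertion follows from (7.9) at level $\ell$. □

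## 8. CONVERGENCE RATES AND EXAMPLES

We first estimate $\kappa_m^*$ under a regularity assumption. Here the constants may also depend on $s$ and on the norm of $S$ in that assumption. The proof uses meshes graded towards the boundary, an idea applied to boundary control in [1]. The algorithm needs neither these meshes nor the value of $s$.

**Lemma 8.1.** *If $S:H\to H^{1+s}(\Omega)$ is bounded for some $0<s<1/2$, then $\kappa_m^*\lesssim m^{-s/(d-1)}$ for $m\geqslant1$.*

**Proof.** Let $r:=\operatorname{dist}(\cdot,\Gamma)$ and $v:=S(\varphi,g)$ with $\|(\varphi,g)\|_H=1$. Hardy's inequality $\|r^{-s}\phi\|_{0,\Omega}\lesssim\|\phi\|_{H^s(\Omega)}$, valid for $s<1/2$ [12, Section 1.4.4], gives $\|r^{-s}\nabla v\|_{0,\Omega}\lesssim1$. The interior $H^2$-estimate for $-\Delta v=\varphi-cv$, summed over a Whitney covering, then gives $\|r^{1-s}D^2v\|_{0,\Omega}\lesssim1$.

Fix $0<\tau\leqslant1$ and put $r_T:=\max_Tr$, so that $r_T\gtrsim h_T$. Starting from $\mathscr T_0$, repeatedly mark and bisect all elements with $h_T>\tau r_T^{1-s}$. A marked simplex satisfies $h_T\gtrsim\tau^{1/s}$ and lies within distance $(h_T/\tau)^{1/(1-s)}$ of $\Gamma$. So the process stops, and the number of marked simplices with $h_T\simeq2^{-i}$ is at most $C2^{id}(2^{-i}/\tau)^{1/(1-s)}$. Since $d>1/(1-s)$, the sum over $i$ is dominated by its last term. By (3.1), the final mesh $\mathscr T_h$ satisfies $\#\mathscr B(\mathscr T_h)\lesssim\tau^{-(d-1)/s}$.

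Let $I_h$ be a Scott–Zhang operator for this mesh, and let $L$ be a sufficiently large constant. If $r_T>Lh_T$, then $r\simeq r_T$ on $\omega_T$, and
$$\|v-I_hv\|_{1,T}\lesssim h_T\|D^2v\|_{0,\omega_T}\lesssim\tau\|r^{1-s}D^2v\|_{0,\omega_T}.$$
Otherwise $h_T^s\lesssim\tau$ and $r\lesssim h_T$ on $\omega_T$, so that
$$\|v-I_hv\|_{1,T}\lesssim\|\nabla v\|_{0,\omega_T}\lesssim\tau\|r^{-s}\nabla v\|_{0,\omega_T}.$$
Summation gives $\kappa_h\lesssim\tau$. Choosing $\tau\simeq m^{-s/(d-1)}$ proves the assertion for large $m$. For the remaining $m$ we use $\kappa_m^*\lesssim1$. □

By (4.1), $D_m^*\lesssim\kappa_m^*(\|w_y\|_H+\beta\|w_p\|_H)$. Theorem 7.1 and Lemma 8.1 therefore give the following result.

**Corollary 8.1.** *Assume the hypothesis of Lemma 8.1 and use scheme (V). If $0<\delta\leqslant1$, $m\geqslant C\beta^{(d-1)/(2s)}$, and $\#\mathscr T_\ell-\#\mathscr T_0\geqslant Cm/\delta$, then*
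$$\|u-u_\ell\|_{0,\Gamma_1}\leqslant(1+\delta)b_m(u)+C\beta\,m^{-2s/(d-1)}\big(\|w_y\|_H+\beta\|w_p\|_H\big).$$

The hypothesis holds for every $s<1/2$ if $\Gamma$ is connected and $\Gamma_2=\varnothing$ [15]. By reflection, it also holds for the square with one controlled side used in [14], with constant $c$.

In these cases, for $d=2$, $\alpha\leqslant1$, and any $\epsilon>0$, the threshold for $m$ is of order $\alpha^{-1/2-\epsilon}$. The control error is then $(1+\delta)b_m(u)+O(m^{-1+\epsilon})$ for all square integrable data. For $k=1$, the sum of the errors is in general of order $m^{-1/2}$ at best, so an estimate of the sum cannot give this rate.

**Example 1 (the factor $\hat\kappa_h$ is sharp on every mesh).** Let $\alpha\leqslant1$ and fix $\mathscr T_h$. The functions $S(\varphi,0)$ with $\varphi$ orthogonal to $V_h$ in $L^2(\Omega)$ are dense in $\ker P_h$. Indeed, an element of $\ker P_h$ that is $a$-orthogonal to all of them lies in $V_h$ and therefore vanishes. By (3.3) we can choose such a $\varphi$ for which $e:=S(\varphi,0)$ satisfies $\|e\|_H\geqslant\kappa_h\|e\|_a/2>0$.

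Take $f=y^d=\varphi$, $u^d=0$, and $\psi^{(2)}=-\psi^{(1)}=|u^\circ|+1$, where $u^\circ$ is the optimal control without constraints. Both schemes give $y_h=p_h=0$, $\hat u_h=0$, $\xi_h=0$, and $e_y=e_p=e$. The exact solution satisfies
$$e=y-S(0,u),\qquad e=p+S(y,0),\qquad p=\alpha u\ \text{ on }\Gamma_1.$$
With the patch indicators it follows that
$$\|y-y_h\|_{0,\Omega}+\|u-\hat u_h\|_{0,\Gamma_1}\gtrsim\|e\|_H\gtrsim\hat\kappa_h(\eta_y+\eta_p).$$
For fixed $\alpha$, the factor $\hat\kappa_h$ in Lemma 5.1 therefore cannot be replaced by one of smaller order. We make no such claim for the powers of $\beta$.

**Example 2 (Theorem 7.1 fails for scheme (P)).** Choose a measurable set $B\subset\Gamma_1$ such that $0<|B\cap E|<|E|$ for each of the countably many faces $E\subset\Gamma_1$ of the meshes in $\mathbb T$. Let
$$f=y^d=0,\qquad\psi^{(1)}=-1,\qquad\psi^{(2)}=\mathbf 1_B,\qquad u^d=1-\mathbf 1_B.$$
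Then $\Lambda(0)=0$, so $y=p=0$ and $u=0$. The right-hand side of (7.4c) vanishes, and scheme (V) computes $y$, $p$, and $u$ exactly on every mesh.

For scheme (P), $u_h=0$ would imply $y_h=p_h=0$, and hence $u_h=\min\{M_h\psi^{(2)},M_hu^d\}>0$. Thus $u_h\neq u$ on every mesh, and no choice of meshes yields (7.4c) for this scheme.
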